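# Exact Signal-Dependent Risk of Density-Convoluted Support Vector Machines in High Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*— The elastic-net density-convoluted support vector machine (DCSVM) estimates an $s$-sparse coefficient vector with squared error $O_p(s\log p/n)$, and the order $s\log(p/s)/n$ is known for Lipschitz losses in general. We replace these rates by an explicit function of the coefficient magnitudes, with an exact leading constant. A reweighted DCSVM attains this bound for correlated sub-exponential predictors whenever $s\log(p/s)=o(n)$. The result allows approximate sparsity, vanishing bandwidths and the hinge loss itself. A matching lower bound holds for every profile of magnitudes on the scale of the detection threshold. It is exact for the excess risk, and also for the squared error unless the whole signal can be hidden. The formula shows that weak coefficients can mask coefficients well above the threshold, and it measures this effect exactly. A validation step attains the same bound without knowledge of the sparsity, curvature or noise level.**

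***Index Terms*— Classification, DCSVM, exact minimax constant, concave penalty, correlated design.**

## I. Introduction

Classifiers in genomics and similar fields are built from far more predictors than subjects. The relevant predictors are seldom equally useful: a few effects are clear, and others are barely distinguishable from noise. An error bound that only counts the relevant predictors ignores this difference.

Wang, Zhou, Gu and Zou [1] introduced the DCSVM by convolving the hinge loss with a kernel, which makes the penalized problem suitable for coordinate descent. Their main theorem concerns a fixed bandwidth, sub-exponential predictors and an information matrix with eigenvalues at least $\rho$. It states that the elastic-net estimator satisfies

$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|^2=O_p(s\log p/n), \tag{I.1}$$

as was known for the $\ell_1$-norm SVM [2]. The same order has since been obtained in decentralized and online settings [3], [4]. General results for Lipschitz losses [5]–[7] reduce $\log p$ to $\log(p/s)$. Concave penalties give oracle properties when all signals are sufficiently strong; see [8], and the references in [4] for smoothed losses. These works do not identify a sharp constant.

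More is known for least squares. Under orthogonal or nearly orthogonal designs, the worst-case error is $2\sigma^2s\log(p/s)/n$ to first order [9]–[11]. Ndaoud [12] showed that it falls to $\sigma^2s/n$ when every nonzero coefficient exceeds a sharp threshold, provided the restricted isometry constant tends to zero. For correlated designs, [13] and [14] give upper bounds with sharp penalty levels, and those of [14] improve with the number of large coefficients. These are the closest results to ours. To our knowledge, the exact error over correlated designs for a general mixture of weak and strong coefficients has not been determined for any of these losses.

In this paper we determine it for the DCSVM. Let $v$ bound the variances of the score coordinates, and define

$$\tau=\frac1\rho\sqrt{\frac{2v\log(p/s)}{n}},\qquad 
\Psi_t(\boldsymbol\beta)=\inf_{\mu\ge0}\sum_{j}\big((1+\mu)t|\beta_j|-\mu\beta_j^2\big)_+ . \tag{I.2}$$

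For every $\epsilon>0$, a reweighted DCSVM satisfies

$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|^2\le(1+o_p(1))\Big\{\Psi_{(1+\epsilon)\tau}(\boldsymbol\beta^*)+\frac{vs}{n\rho^2}\Big\}. \tag{I.3}$$

For $s$-sparse vectors, $\Psi_t$ ranges from $0$ to $st^2$. We prove a lower bound of the same form for each profile of magnitudes.

## II. Density-Convoluted SVM

### A. Notation and Definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $a_+=\max(a,0)$, and $\|X\|_{\psi_1}=\inf\{c>0:\mathbb Ee^{|X|/c}\le2\}$. Subscripts by index sets denote subvectors and submatrices. Limits are taken as $n\to\infty$. The distribution, $p$, $s$ and the bandwidth may vary arbitrarily with $n$, so the upper bounds are uniform over the models considered. The constants $m,\rho,v$ are fixed, and $C$ denotes a constant independent of $n$.

### B. Density-Convoluted SVM

The data are $n$ independent copies of $(y,\mathbf x)\in\{-1,1\}\times\mathbb R^p$. Put $\mathbf z=y(1,\mathbf x^{\rm T})^{\rm T}$ and $\boldsymbol\theta=(\beta_0,\boldsymbol\beta)$, with coordinates indexed by $0,\dots,p$.

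Let $K$ be a continuous symmetric density with a finite first moment. For $h>0$, let $U$ be independent of the data with density $h^{-1}K((\cdot-1)/h)$. For $h=0$, let $U=1$. The loss of [1] and its right derivative are

$$L_h(x)=\mathbb E(U-x)_+,\qquad L_h'(x)=-\mathrm P(U>x),$$

so $L_0$ is the hinge loss. Let $F_n(\boldsymbol\theta)=n^{-1}\sum_iL_h(\mathbf z_i^{\rm T}\boldsymbol\theta)$ and $R=\mathbb EF_n$. As in [1], the target $\boldsymbol\theta^*$ minimizes $R$. We write $T=\mathbf z^{\rm T}\boldsymbol\theta^*$ for the margin and $\mathcal E(\boldsymbol\theta)=R(\boldsymbol\theta)-R(\boldsymbol\theta^*)$ for the excess risk.

### C. Reweighted Density-Convoluted SVM

Given $\lambda,\kappa>0$, start from $\boldsymbol\beta^{(0)}=\mathbf 0$ and compute

$$\boldsymbol\theta^{(k)}\in\operatorname*{argmin}_{\boldsymbol\theta}\Big\{F_n(\boldsymbol\theta)+\sum_{j=1}^pw_j^{(k)}|\beta_j|\Big\},\qquad w_j^{(k)}=\big(\lambda-\kappa|\beta_j^{(k-1)}|\big)_+ . \tag{II.1}$$

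The *reweighted DCSVM* is $\hat{\boldsymbol\theta}=\boldsymbol\theta^{(N)}$ with $N=\lceil\log^2n\rceil$. It is set to zero if some stage has no minimizer. The first stage is the lasso DCSVM. The scheme is the local linear approximation [15] of the minimax concave penalty [16], iterated as in [17] and, for smoothed quantile regression, [18].

## III. Theoretical Studies

We work under three conditions.

*Assumption 1:* $\|\mathbf a^{\rm T}\mathbf z\|_{\psi_1}\le m\|\mathbf a\|$ for all $\mathbf a$.

*Assumption 2:* There is a symmetric matrix $\mathbf H$ with $\rho\mathbf I\preceq\mathbf H\preceq m\mathbf I$ such that, for all $\mathbf u$ and $\eta>0$,

$$\big|\mathcal E(\boldsymbol\theta^*+\mathbf u)-\tfrac12\mathbf u^{\rm T}\mathbf H\mathbf u\big|\le m\|\mathbf u\|^3,\qquad \mathrm P(|T-U|\le\eta)\le m\eta .$$

*Assumption 3:* $\mathbb E[L_h'(T)^2z_j^2]\le v$ for all but at most $m$ indices $j$.

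Assumption 1 is the design condition of [1] without centering. Assumption 3 only names a constant, since it always holds with $v=2m^2$. The next lemma reduces Assumption 2 to an eigenvalue bound at one point.

*Lemma 1:* Let Assumption 1 hold, together with one of the following.

(a) $K$ is Lipschitz and $h$ is bounded away from zero.

(b) $h\ge0$ is arbitrary, and given some random element $J$, the vector $\mathbf z$ is Gaussian with covariance $\mathbf C_J$, where $\|\mathbf C_J\|\le m$ and $\boldsymbol\theta^{*\rm T}\mathbf C_J\boldsymbol\theta^*\in[1/m,m]$.

Then $\mathbf H=\nabla^2R(\boldsymbol\theta^*)$ exists. If $\mathbf H\succeq\rho\mathbf I$, Assumption 2 holds after enlarging $m$.

By (a), the assumptions of [1] imply ours for both kernels used there. Part (b) covers Gaussian mixtures at every bandwidth. We next describe $\Psi_t$, which is nondecreasing in $t$.

*Lemma 2:* Let $\mathbf c$ have positive entries.

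(a) $t\sum_{c_j\le t}c_j\le\Psi_t(\mathbf c)\le t^{2-q}\sum_jc_j^q$ for every $q\in[0,1]$. If $\min_jc_j>t$, then $\Psi_t(\mathbf c)=0$.

(b) Sort the entries increasingly. Let $W$ be the longest initial segment, possibly empty, with $\|\mathbf c_W\|^2\le t\|\mathbf c_W\|_1$. Then

$$t\|\mathbf c_W\|_1\le\Psi_t(\mathbf c)\le t\|\mathbf c_W\|_1+t\|\mathbf c\|_\infty .$$

If $\|\mathbf c\|^2\ge t\|\mathbf c\|_1$, then also $\Psi_t(\mathbf c)\le\|\mathbf c_W\|^2+\|\mathbf c\|_\infty^2$.

Thus each entry below $t$ supplies a budget $c_j(t-c_j)$, which admits entries above $t$ into $W$. We will see that $W$ is the part of the signal that a design can hide. The asymptotic regime is

$$s\to\infty,\qquad p/s\to\infty,\qquad s\log(p/s)=o(n). \tag{III.1}$$

**Theorem 1:** Let Assumptions 1–3 and (III.1) hold. Let $t=O(\tau)$ be such that at most $s$ of the $|\beta_j^*|$ exceed $t$, and $\Psi_t(\boldsymbol\beta^*)\to0$. If

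$$\liminf\frac{\lambda}{\rho\tau}>1,\qquad\limsup\kappa<\rho,\qquad\limsup\frac{\lambda}{\kappa t}<1, \tag{III.2}$$

then the reweighted DCSVM satisfies

$$\max\Big\{\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|^2,\ \frac2\rho\mathcal E(\hat{\boldsymbol\theta})\Big\}\le(1+o_p(1))\Big\{\Psi_t(\boldsymbol\beta^*)+\frac{vs}{n\rho^2}\Big\}. \tag{III.3}$$

Without the condition $s\to\infty$, the same holds with $O_p(s/n)$ in place of $vs/(n\rho^2)$.

For $t=(1+\epsilon)\tau$, condition (III.2) is met by

$$\lambda=(1+\epsilon)^{1/3}\rho\tau,\qquad\kappa=(1+\epsilon)^{-1/3}\rho. \tag{III.4}$$

Both conditions on $\boldsymbol\beta^*$ hold automatically if it is $s$-sparse. Lemma 2(a) also gives bounds for $\ell_q$ sparsity.

For the lower bound, fix a list of magnitudes $\mathbf c\in(0,\infty)^s$. Let $\mathcal P_m(\mathbf c)$ contain the distributions satisfying Assumptions 1–3 for which

- $\beta_1^*\ge1/m$, and
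- $(\beta_2^*,\dots,\beta_p^*)$ has exactly $s$ nonzero entries, which after reordering lie within $m/\sqrt n$ of $c_1,\dots,c_s$.

The first predictor serves to place probability mass near the kink of the loss.

**Theorem 2:** Fix $h\ge0$ with $h\rho<\sup K$, and fix $M\ge1$ and $\epsilon\in(0,1)$. There is an $m$ with the following property. Assume (III.1), let $\mathbf c=\mathbf c_n\in[\tau/M,M\tau]^s$ be arbitrary, and put $t=(1-\epsilon)\tau$ and

$$\underline R=(1-\epsilon)\Big\{\big(\Psi_t(\mathbf c)-M^2\tau^2\big)_++\frac{vs}{n\rho^2}\Big\}.$$

Then, with the infimum over all estimators,

$$\inf_{\tilde{\boldsymbol\theta}}\sup_{\mathrm P\in\mathcal P_m(\mathbf c)}\mathrm P\Big(\frac2\rho\mathcal E(\tilde{\boldsymbol\theta})\ge\underline R\Big)\to1 .$$

If $\|\mathbf c\|^2\ge t\|\mathbf c\|_1$, the same holds with $\|\tilde{\boldsymbol\theta}-\boldsymbol\theta^*\|^2$ in place of $2\mathcal E(\tilde{\boldsymbol\theta})/\rho$.

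The subtracted term is the cost of one coefficient. The restriction on $h\rho$ excludes only a boundary case, because $H_{00}\le\sup K/h$.

Call $R_n$ the *exact minimax error* if two statements hold for every $\epsilon>0$. First, for every $m$, some estimator has loss at most $(1+\epsilon)R_n$ with probability tending to one uniformly on $\mathcal P_m(\mathbf c)$. Second, for some $m$, every estimator has loss at least $(1-\epsilon)R_n$ with worst-case probability tending to one.

*Corollary 1:* Consider the setting of Theorem 2.

(a) Suppose the empirical distribution of $c_j/\tau$ converges to $\nu$, with $\nu((0,1))>0$. The exact minimax error for $2\mathcal E/\rho$ is

$$\Psi(\nu)\,\frac{2vs\log(p/s)}{n\rho^2},\qquad \Psi(\nu)=\inf_{\mu\ge0}\int\big((1+\mu)x-\mu x^2\big)_+\,\mathrm d\nu(x).$$

This is also the exact minimax squared error if $\int x^2\mathrm d\nu\ge\int x\,\mathrm d\nu$.

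(b) If $\liminf\min_jc_j/\tau>1$, the exact minimax error for both losses is $vs/(n\rho^2)$.

The same analysis sharpens (I.1) for the original estimator, without requiring (III.1).

*Proposition 1:* Let Assumptions 1–3 hold and let $\boldsymbol\beta^*$ be $s$-sparse, $1\le s\le p$. Suppose $\lambda\ge(1+\epsilon)\rho\tau$ for a fixed $\epsilon>0$, $n\lambda^2\to\infty$, $s\lambda^2\to0$ and $\lambda_0\|\boldsymbol\beta^*\|=O(\lambda\sqrt s)$. Every minimizer $\hat{\boldsymbol\theta}^{\rm en}$ of $F_n+\lambda\|\boldsymbol\beta\|_1+\lambda_0\|\boldsymbol\beta\|^2$ satisfies

$$\|\hat{\boldsymbol\theta}^{\rm en}-\boldsymbol\theta^*\|\le(1+o_p(1))\big(\lambda\sqrt s+2\lambda_0\|\boldsymbol\beta^*\|\big)/\rho .$$

The tuning in [1] meets these conditions, so (I.1) follows.

## IV. Computation

For the Gaussian and Epanechnikov kernels, each stage of (II.1) is a weighted lasso problem of the kind solved by the coordinate descent algorithm in [1]. For $h=0$ it is a linear program.

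The choice (III.4) involves $s$, $v$ and $\rho$, but validation makes them unnecessary. Hold out $n_2=\lceil n/\log\log n\rceil$ observations, and let

$$\mathcal G=\{(1+1/\log n)^k:k\in\mathbb Z\}\cap[1/n,n].$$

Run (II.1) on the remaining observations for all $(\lambda,\kappa)\in\mathcal G^2$. Keep the fit with the smallest average loss $L_h$ on the held-out data. This takes $O(\log^6n)$ convex programs.

**Theorem 3:** Let Assumptions 1–3 and (III.1) hold, with $s/(\log\log n)^2\to\infty$. Fix any $\epsilon>0$ for which $t=(1+\epsilon)\tau$ meets the conditions on $\boldsymbol\beta^*$ in Theorem 1. Then the validated estimator satisfies (III.3).

## V. Numerical Illustration

Table I evaluates Corollary 1 in closed form; no simulation is involved. For comparison, it lists the energy of the coefficients below $\tau$, which is the first-order error of thresholding in a Gaussian sequence model. The worst-case constant equals one in every row.

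TABLE I. Squared error in units of $s\tau^2$

| Profile of magnitudes | Energy below $\tau$ | Exact minimax error |
|---|---|---|
| $3/4$ at $\tau/2$, $1/4$ at $3\tau/2$ | $3/16$ | $3/4$ |
| $1/2$ at $\tau/2$, $1/2$ at $3\tau/2$ | $1/8$ | $1/2$ |
| $1/2$ at $\tau/2$, $1/2$ at $3\tau$ | $1/8$ | $5/16$ |
| $1/10$ at $\tau/2$, $9/10$ at $3\tau/2$ | $1/40$ | $1/10$ |

In the first row the minimax error equals $\|\mathbf c\|^2$. The coefficients at $3\tau/2$ are then lost entirely, although on their own they could be estimated at the oracle rate.

## VI. Discussion

The risk of sparse DCSVM estimation is governed by the functional $\Psi_\tau$, and one estimator attains it for all profiles. Three limits of the result should be noted. The lower bound is a worst case over designs with given $\rho$ and $v$, so a particular design may be easier. The regularity constant $m$ in Theorem 2 depends on $\epsilon$. Finally, when $\|\mathbf c\|^2<\tau\|\mathbf c\|_1$, we determine the constant for the excess risk but not for the squared error.

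## Appendix

### A. Proof of Theorem 1

We begin with tools that are also used for Proposition 1. Let $\mathbf g=n^{-1}\sum_iL_h'(T_i)\mathbf z_i$. Since $\mathrm P(T=U)=0$, the risk is differentiable at $\boldsymbol\theta^*$, and so $\mathbb E\mathbf g=\mathbf 0$. By Assumption 1, $\mathbb E(\mathbf a^{\rm T}\mathbf g)^4\le C\|\mathbf a\|^4/n^2$. Suppose that, for a fixed $\epsilon_0\in(0,1/4)$,

$$n\lambda^2\to\infty,\qquad s\lambda^2\to0,\qquad(1-4\epsilon_0)\lambda\ge\rho\tau. \tag{A.1.1}$$

Let $\bar X$ be the mean of $n$ i.i.d. centered variables with $\psi_1$ norm at most $m$ and variance at most $w$. For $0<\alpha\le1/(2m)$, each has moment generating function at most $\exp(w\alpha^2/2+C\alpha^3)$ at $\pm\alpha$. Since $y_+^2\le2e^{n\alpha y}/(n\alpha)^2$,

$$\mathbb E(|\bar X|-x)_+^2\le4(n\alpha)^{-2}\exp\{n(-\alpha x+w\alpha^2/2+C\alpha^3)\}. \tag{A.1.2}$$

Apply this to $g_j$ with $x=(1-3\epsilon_0)\lambda$ and $\alpha=x/v$. The exponential is at most $s/p$ for large $n$. Each exceptional index in Assumption 3 contributes at most $\mathbb Eg_j^4/x^2=o(1/n)$. Hence

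$$\mathbb E\sum_j\big(|g_j|-(1-3\epsilon_0)\lambda\big)_+^2=o(s/n). \tag{A.1.3}$$

Let $S\ni0$ be a deterministic index set, and let $r\to0$ satisfy $|S|+s=O(nr^2)$. Put

$$\eta=(r+\lambda\sqrt s)^{1/4},\qquad\delta=\eta^{1/8},\qquad\gamma=\sqrt\delta .$$

The empirical risk need not be locally quadratic. The next lemma shows that it is so up to a nonnegative convex term.

*Lemma 3:* For large $n$,

$$F_n(\boldsymbol\theta^*+\mathbf u)-F_n(\boldsymbol\theta^*)=\mathbf g^{\rm T}\mathbf u+\tfrac12\mathbf u^{\rm T}\mathbf H\mathbf u+G(\mathbf u)+\Delta(\mathbf u),$$

where $G$ is convex and $0\le G(\mathbf u)\le\eta^{-3}n^{-1}\sum_i(\mathbf z_i^{\rm T}\mathbf u)^4$. Moreover, there is a random variable $Z\ge0$ with $\mathbb EZ\le C\delta r^2$ such that

$$|\Delta(\mathbf u)|\le2\delta\big(\lambda\|\mathbf u_{S^c}\|_1+\|\mathbf u\|^2\big)+Z\qquad\text{for all }\|\mathbf u\|\le\eta^2 .$$

*Proof:* The function

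$$D_i(x)=(U-T_i-x)_+-(U-T_i)_++xI_{\{U>T_i\}}$$

is convex and 1-Lipschitz, and it lies between $0$ and $(|x|-|U-T_i|)_+$. Let $\phi_i(x)$ and $\bar\phi_i(x)$ be its integrals with respect to $U$ over $\{|U-T_i|\le\eta\}$ and its complement. Put $G(\mathbf u)=n^{-1}\sum_i\bar\phi_i(\mathbf z_i^{\rm T}\mathbf u)$ and $\Phi(\mathbf u)=n^{-1}\sum_i\phi_i(\mathbf z_i^{\rm T}\mathbf u)$.

The claims about $G$ follow from $(|x|-\eta)_+\le x^4/\eta^3$. Also,

$$\Delta(\mathbf u)=(\Phi-\mathbb E\Phi)(\mathbf u)+\big\{\mathcal E(\boldsymbol\theta^*+\mathbf u)-\tfrac12\mathbf u^{\rm T}\mathbf H\mathbf u\big\}-\mathbb EG(\mathbf u).$$

For $\|\mathbf u\|\le\eta^2$, the last two terms have total size at most $(m\eta^2+C\eta)\|\mathbf u\|^2\le\delta\|\mathbf u\|^2$.

The function $\phi_i$ is $\ell_i$-Lipschitz, where $\ell_i=\mathrm P(|U-T_i|\le\eta\mid T_i)$ has mean at most $m\eta$. We use the contraction inequality of [19]: for Rademacher signs $\sigma_i$, conditionally on the data, and for any function $\Omega$,

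$$\mathbb E\sup_{\mathbf u}\Big\{\sum_i\sigma_i\phi_i(\mathbf z_i^{\rm T}\mathbf u)-\Omega(\mathbf u)\Big\}\le\mathbb E\sup_{\mathbf u}\Big\{\sum_i\sigma_i\ell_i\mathbf z_i^{\rm T}\mathbf u-\Omega(\mathbf u)\Big\}.$$

As in [20], a quadratic offset provides the localization. Let $\boldsymbol\xi=n^{-1}\sum_i\sigma_i\ell_i\mathbf z_i$. Symmetrization, contraction and coordinatewise maximization give, for either sign,

$$\mathbb E\sup_{\mathbf u}\big\{\pm(\Phi-\mathbb E\Phi)(\mathbf u)-\delta\lambda\|\mathbf u_{S^c}\|_1-\delta\|\mathbf u\|^2\big\}\le\frac1\delta\mathbb E\Big[\|\boldsymbol\xi_S\|^2+\sum_{j\notin S}\big(|\xi_j|-\tfrac{\delta\lambda}2\big)_+^2\Big].$$

By Cauchy–Schwarz, $\mathbb E\ell_i^2z_{ij}^2\le C\sqrt\eta=C\delta^4$. Apply (A.1.2) with $x=\delta\lambda/2$ and $\alpha=2\lambda/(\delta v)$. Since $\lambda/\delta^3\to0$, the exponent is $-(1-o(1))n\lambda^2/v\le-\log(p/s)$. The right side is therefore at most

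$$C\delta^3|S|/n+C\delta s/(n\lambda)^2\le C\delta r^2 .$$

Take $Z$ to be the sum of the two suprema, both of which are nonnegative. □

*Lemma 4:* Let $\Omega$ be a finite convex function, let $\|\mathbf b\|\le\eta^2/2$ and $\Lambda\ge0$, and suppose that for all $\mathbf d$,

$$(\mathbf g+\mathbf H\mathbf b)^{\rm T}\mathbf d+\Omega(\mathbf b+\mathbf d)-\Omega(\mathbf b)\ge4\gamma\lambda\|\mathbf d_{S^c}\|_1-\Lambda\|\mathbf d\|. \tag{A.1.4}$$

These objects may depend on the data. Put $\rho_n=\rho(1-\gamma/2)-8\gamma$ and

$$Y=G(\mathbf b)+2Z/\gamma+4\gamma\big(\lambda\|\mathbf b_{S^c}\|_1+2\|\mathbf b\|^2\big).$$

If $\Lambda/\rho_n+\sqrt{Y/\rho_n}<\eta^2/2$, then $Q(\mathbf u)=F_n(\boldsymbol\theta^*+\mathbf u)+\Omega(\mathbf u)$ has a minimizer, and every minimizer is within $\Lambda/\rho_n+\sqrt{Y/\rho_n}$ of $\mathbf b$.

*Proof:* Suppose $\|\mathbf d\|\le\eta^2/2$ and $Q(\mathbf b+\mathbf d)\le Q(\mathbf b+(1-\gamma)\mathbf d)$. Every convex $f$ satisfies

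$$f(\mathbf b+\mathbf d)-f(\mathbf b+(1-\gamma)\mathbf d)\ge\gamma\{f(\mathbf b+\mathbf d)-f(\mathbf b)\}.$$

Use this for $G$ and $\Omega$, expand the quadratic part exactly, and bound both values of $\Delta$ by Lemma 3. After division by $\gamma$,

$$0\ge(\mathbf g+\mathbf H\mathbf b)^{\rm T}\mathbf d+\Omega(\mathbf b+\mathbf d)-\Omega(\mathbf b)-4\gamma\lambda\|\mathbf d_{S^c}\|_1+\rho_n\|\mathbf d\|^2-Y .$$

Thus $\rho_n\|\mathbf d\|^2\le\Lambda\|\mathbf d\|+Y$, which gives the stated bound on $\|\mathbf d\|$.

In particular, the supposition fails whenever $\|\mathbf d\|=\eta^2/2$. By convexity, $Q$ is then strictly increasing beyond that sphere on every ray from $\mathbf b$. Minimizers therefore exist and lie in the ball, and each satisfies the supposition. □

*Proof of Theorem 1:* By (III.2), $\lambda$, $t$ and $t_0=\lambda/\kappa$ are all of order $\tau$. Choose $\epsilon_0$ so that (A.1.1) holds and $(1+2\epsilon_0)t_0\le t$ for large $n$. Put $r^2=\Psi_t(\boldsymbol\beta^*)+s/n$. We compare the estimator with a noiseless solution, a device used for the lasso in [21].

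*Step 1: the noiseless problem.* Let $\bar{\mathbf u}$ minimize the coercive function

$$\tfrac12\mathbf u^{\rm T}\mathbf H\mathbf u+\sum_{j\ge1}\int_0^{|\beta_j^*+u_j|}(\lambda-\kappa x)_+\,\mathrm dx .$$

Put $\bar\beta_j=\beta_j^*+\bar u_j$ and $\boldsymbol\zeta=-\mathbf H\bar{\mathbf u}$. Stationarity gives $\zeta_0=0$ and

$$\zeta_j\in(\lambda-\kappa|\bar\beta_j|)_+\,\partial|\bar\beta_j|,\qquad j\ge1, \tag{A.1.5}$$

where $\partial|x|$ is the subdifferential of the absolute value. Since $\bar{\mathbf u}^{\rm T}\mathbf H\bar{\mathbf u}=-\boldsymbol\zeta^{\rm T}\bar{\mathbf u}$ and $\mathbf H\succeq\kappa\mathbf I$, every $\mu\ge0$ gives

$$\bar{\mathbf u}^{\rm T}\mathbf H\bar{\mathbf u}\le\sum_{j\ge1}\big\{-(1+\mu)\zeta_j\bar u_j-\mu\kappa\bar u_j^2\big\}.$$

Consider one summand, and assume by symmetry that $a=\beta_j^*\ge0$. By (A.1.5), it can be positive only if $x=-\bar u_j\in(0,a]$ and $0<\zeta_j\le\kappa(t_0-a+x)$. It is then at most $\kappa\{(1+\mu)(t_0-a)x+x^2\}$. This expression is convex in $x$, so its maximum on $[0,a]$ is $\kappa((1+\mu)t_0a-\mu a^2)_+$. Therefore

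$$\bar{\mathbf u}^{\rm T}\mathbf H\bar{\mathbf u}\le\kappa\Psi_{t_0}(\boldsymbol\beta^*)\le\rho\Psi_t(\boldsymbol\beta^*). \tag{A.1.6}$$

In particular, $\|\bar{\mathbf u}\|+\|\boldsymbol\zeta\|\le Cr$.

*Step 2: two deterministic sets.* Define

$$S=\{0\}\cup\{j\ge1:|\bar\beta_j|>(1+\epsilon_0)t_0\},\qquad B=\{j\notin S:\bar\beta_j\ne0\text{ or }|\zeta_j|>\epsilon_0\lambda\}.$$

By Lemma 2(a), the coefficients with $|\beta_j^*|\le t$ satisfy $\sum\beta_j^{*2}\le t\sum|\beta_j^*|\le r^2$. If $|\beta_j^*|>t$ and $j\notin S$, then $|\beta_j^*|\le C|\bar u_j|$. Hence $t\|\boldsymbol\beta^*_{S^c}\|_1+\|\boldsymbol\beta^*_{S^c}\|^2\le Cr^2$.

All but $s+1$ indices in $S$ satisfy $|\beta_j^*|\le t$ and $|\beta_j^*|+|\bar u_j|>t_0$. By (A.1.5), each $j\in B$ has $|\zeta_j|>\epsilon_0\lambda$ or $|\bar\beta_j|\ge(1-\epsilon_0)t_0$. Summing squares, and using $\|\bar{\boldsymbol\beta}_{S^c}\|_1\le t|B|$, we obtain

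$$|S|\le s+1+Cr^2/\lambda^2,\qquad|B|\le Cr^2/\lambda^2,\qquad\lambda\|\bar{\mathbf u}_{S^c}\|_1\le Cr^2. \tag{A.1.7}$$

Thus $|S|/n\le(s+1)/n+o(r^2)$, and Lemmas 3 and 4 apply with this $S$.

*Step 3: the reference point.* Let $\mathbf u^\circ$ equal $-\mathbf H_{SS}^{-1}\mathbf g_S$ on $S$ and vanish elsewhere. Put $\mathbf b=\bar{\mathbf u}+\mathbf u^\circ$, so that $\mathbb E\|\mathbf b\|^4\le Cr^4$.

Deleting the $i$th summand from $\mathbf g$ turns $\mathbf b$ into a vector that is independent of $\mathbf z_i$ and obeys the same moment bound. The deletion changes $\mathbf z_i^{\rm T}\mathbf b$ by at most $\|\mathbf z_{i,S}\|^2/(n\rho)$, whose fourth moment is at most $C(|S|/n)^4$. Hence $\mathbb E(\mathbf z_i^{\rm T}\mathbf b)^4\le Cr^4$ and $\mathbb EG(\mathbf b)\le Cr^4/\eta^3=o(r^2)$. With (A.1.7), this gives $Y=o_p(r^2)$.

*Step 4: one stage.* Put $\tilde w_j=(\lambda-\kappa|\beta_j^*+b_j|)_+$ and $\mathbf e=\mathbf g+\mathbf H\mathbf u^\circ$. Then $\mathbf g+\mathbf H\mathbf b=\mathbf e-\boldsymbol\zeta$ and $\mathbf e_S=\boldsymbol\zeta_S=\mathbf 0$. For $j\ge1$ define

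$$f_j=\begin{cases}\kappa(|u_j^\circ|-\epsilon_0t_0)_+,&j\in S,\\ |e_j|+4\gamma\lambda,&j\in B,\\ (|e_j|-(1-2\epsilon_0)\lambda)_+,&\text{otherwise.}\end{cases}$$

For $\Omega(\mathbf u)=\sum_{j\ge1}\tilde w_j|\beta_j^*+u_j|$, condition (A.1.4) holds with $\Lambda=\|\mathbf f\|$ once $4\gamma\le\epsilon_0$. To see this, consider the contribution of coordinate $j$ to its left side.

- For $j=0$ it vanishes. For other $j\in S$ it is at least $-\tilde w_j|d_j|\ge-f_j|d_j|$.
- For $j\in B$ we have $\beta_j^*+b_j=\bar\beta_j$, so it is at least $-|e_j||d_j|$ by (A.1.5).
- For the remaining $j$ we have $\bar\beta_j=0$ and $\tilde w_j=\lambda$, so it is at least $((1-\epsilon_0)\lambda-|e_j|)|d_j|$.

For arbitrary weights $\mathbf w\ge\mathbf 0$, condition (A.1.4) therefore holds with $\Lambda=\|\mathbf w-\tilde{\mathbf w}\|+\|\mathbf f\|$.

We claim that $\mathbb E\|\mathbf f\|^2=o(r^2)$. The set $B$ contributes at most $C|B|(1/n+\gamma^2\lambda^2)=o(r^2)$. Both $\mathbf u^\circ$ and $\mathbf H\mathbf u^\circ$ have the form $\mathbf A\mathbf g_S$ for a deterministic $\mathbf A$ with $\|\mathbf A\|\le C$. Its rows satisfy $\sum_j\|\mathbf A_j\|^4\le C|S|$. For any fixed $c>0$, it follows that

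$$\mathbb E\sum_j\big(|(\mathbf A\mathbf g_S)_j|-c\lambda\big)_+^2\le\frac{\sum_j\mathbb E(\mathbf A\mathbf g_S)_j^4}{c^2\lambda^2}\le\frac{C|S|}{n^2\lambda^2}=o(r^2).$$

This handles $S$. Off $S\cup B$, combine it with (A.1.3) and

$$f_j\le(|g_j|-(1-3\epsilon_0)\lambda)_++(|(\mathbf H\mathbf u^\circ)_j|-\epsilon_0\lambda)_+ .$$

The claim follows.

By Lemma 4, there is a random variable $\varrho=o_p(r)$, not depending on $\mathbf w$, with the following property. With probability tending to one, for all $\mathbf w\ge\mathbf 0$ with $\|\mathbf w-\tilde{\mathbf w}\|\le\rho\eta^2/4$, the weighted problem has a solution, and every solution $\boldsymbol\theta^*+\mathbf u$ satisfies

$$\|\mathbf u-\mathbf b\|\le\|\mathbf w-\tilde{\mathbf w}\|/\rho_n+\varrho. \tag{A.1.8}$$

*Step 5: iteration.* Let $D_k=\|\mathbf w^{(k)}-\tilde{\mathbf w}\|$. The initial weights agree with $\tilde{\mathbf w}$ off $S\cup B$, so $D_1\le C(\lambda\sqrt s+r)=C\eta^4$. The weight function is $\kappa$-Lipschitz. Thus (A.1.8) gives $D_{k+1}\le qD_k+\kappa\varrho$ for a fixed $q<1$, and by induction it applies at every stage with probability tending to one. Since $\lambda\sqrt s\le\lambda\sqrt n\,r$ and $q^N\sqrt n\to0$,

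$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*-\mathbf b\|=o_p(r). \tag{A.1.9}$$

*Step 6: the constant.* We have $\bar{\mathbf u}^{\rm T}\mathbf H\mathbf u^\circ=-\boldsymbol\zeta^{\rm T}\mathbf u^\circ=0$. By (A.1.6),

$$\mathbf b^{\rm T}\mathbf H\mathbf b\le\rho\Psi_t(\boldsymbol\beta^*)+\|\mathbf g_S\|^2/\rho .$$

Here $\mathbb E\|\mathbf g_S\|^2\le(v|S|+C)/n$. The covariance matrix of $L_h'(T)\mathbf z$ has bounded norm, so separating diagonal and off-diagonal terms gives

$$\operatorname{Var}\|\mathbf g_S\|^2\le C(|S|^2/n^3+|S|/n^2)=O(r^2/n).$$

If $s\to\infty$, then $\|\mathbf g_S\|^2\le vs/n+o_p(r^2)$. In any case it is $O_p(s/n)+o_p(r^2)$. Now (A.1.9) and Assumption 2 give the result for both losses. □

### B. Proof of Theorem 2

We construct distributions whose population minimizers are known exactly, and then bound a Bayes error. The prior adapts the independent-blocks prior of sparse normal means [9]. That correlation can conceal signals is familiar from variable selection [22].

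*Step 1: the prior.* Take $W$ from Lemma 2(b), and let $D=\lceil4M^3/\epsilon\rceil$. If $W$ is nonempty, deal its sorted entries cyclically into $\max(1,\lfloor|W|/D\rfloor)$ blocks. Each block $\mathbf a$ has at most $2D$ entries and satisfies

$$\|\mathbf a\|^2\le(1-\epsilon/2)\tau\|\mathbf a\|_1. \tag{A.2.1}$$

This is clear if there is one block. Otherwise each block has at least $D$ entries. The block sums differ by at most $M\tau$, and the sums of squares by at most $M^2\tau^2$. Hence $\|\mathbf a\|^2\le t\|\mathbf a\|_1+2M^2\tau^2$, and $\|\mathbf a\|_1\ge D\tau/M$ gives (A.2.1).

Among coordinates $2,\dots,p$, reserve one *single* coordinate for each entry of $\mathbf c$ outside $W$. Give each block $N_0=\lfloor(p-1-s)/s\rfloor$ *slots* of its own size, all disjoint. Then $\log N_0\sim\log(p/s)$. Draw $\mathbf b\in\mathbb R^{p-1}$ by the following independent choices.

- Each block occupies a uniformly chosen one of its slots.
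- Each single coordinate equals its entry of $\mathbf c$ plus $M'/\sqrt n$ times a variable with density $\cos^2(\pi x/2)$ on $[-1,1]$. The constant $M'$ is chosen later.

All other coordinates are zero. Uniformly on the support of the prior, $\|\mathbf b\|\to0$.

*Step 2: curvature and noise.* Put $\rho_1=(1+\epsilon/8)\rho$, $v_1=(1-\epsilon/8)v$ and $\ell=(1-\epsilon/4)\rho\tau$. We define block diagonal matrices $\mathbf H^\circ$ and $\mathbf V^\circ$. Outside the slots they have diagonal entries $\rho_1$ and $v_1$. On each slot of a block $\mathbf a$, put $\mathbf e=\ell\mathbf 1-\rho_1\mathbf a$ and

$$\mathbf H^\circ=\rho_1\mathbf I+\frac{\mathbf e\mathbf e^{\rm T}}{\mathbf e^{\rm T}\mathbf a},\qquad\mathbf V^\circ=v\big\{(1-\epsilon/4)\mathbf 1\mathbf 1^{\rm T}+(\epsilon/8)\mathbf I\big\}.$$

By (A.2.1), $\mathbf e^{\rm T}\mathbf a\ge\epsilon\rho\tau\|\mathbf a\|_1/8$. Hence $\mathbf H^\circ\succeq\rho_1\mathbf I$, and both matrices have norms bounded in terms of $\rho,v,M,\epsilon$. The diagonal entries of $\mathbf V^\circ$ equal $v_1$. On a slot,

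$$\mathbf H^\circ\mathbf a=\ell\mathbf 1,\qquad n\|(\mathbf V^\circ)^{-1/2}\mathbf H^\circ\mathbf a\|^2\le\frac{n\ell^2}{(1-\epsilon/4)v}=2(1-\epsilon/4)\log(p/s). \tag{A.2.2}$$

*Step 3: the law of the margin.* Let $J\in\{1,2,3\}$ have positive probabilities $\pi_J$, and let $T\mid J\sim N(x_J,\sigma^2)$. Define

$$\varphi_J=-\mathbb E[L_h'(T)\mid J],\quad\vartheta_J=\mathbb E[L_h'(T)^2\mid J],\quad\chi_J=\sigma^{-2}\mathbb E[L_h'(T)(T-x_J)\mid J].$$

By Gaussian integration by parts, $\chi_J>0$ is the density at $x_J$ of $U$ plus an independent $N(0,\sigma^2)$ variable. For any $\iota>0$, the parameters can be chosen independently of $n$ so that

$$\mathbb E[L_h'(T)T]=0,\quad\pi_1\chi_1>\rho,\quad\vartheta_2\le\iota\chi_2,\quad\chi_3\le\iota,\quad\varphi_3\ge1-\iota. \tag{A.2.3}$$

For $h=0$, take $x_1=x_2=1$. For $h>0$, take $x_1\ge1$ with $L_h''(x_1)>\rho$ and $x_2\ge1$ with $L_h'(x_2)^2<\iota L_h''(x_2)$. Such an $x_2$ exists: otherwise $-L_h'(x)\ge\{2+(x-1)/\iota\}^{-1}$ on $[1,\infty)$, which contradicts $\int_1^\infty|L_h'|=L_h(1)<\infty$.

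In either case, a small $\sigma$ gives $\chi_1>\rho$, $\vartheta_2\le\iota\chi_2$, and $\mathbb E[L_h'(T)T\mid J]<0$ for $J=1,2$. Fix a small ratio $\pi_2/\pi_1$ and let $x_3\to-\infty$. Then $\chi_3\to0$, $\varphi_3\to1$ and $\mathbb E[L_h'(T)T\mid J=3]\to\infty$. The value of $\pi_3$ that solves the first equation tends to zero, which proves (A.2.3). Below, $\iota$ is sufficiently small in terms of $\rho,v,M,\epsilon$.

*Step 4: the distributions.* Set

$$\boldsymbol\Sigma_1=\mathbf 0,\qquad\boldsymbol\Sigma_2=\frac{\mathbf H^\circ}{\pi_2\chi_2},\qquad\boldsymbol\Sigma_3=\frac{\mathbf V^\circ}{\pi_3},\qquad\mathbf H^\bullet=\sum_J\pi_J\chi_J\boldsymbol\Sigma_J=\mathbf H^\circ+\chi_3\mathbf V^\circ .$$

Let $\boldsymbol\mu_1=\boldsymbol\mu_2=\mathbf 0$ and $\boldsymbol\mu_3=\mathbf H^\bullet\mathbf b/(\pi_3\varphi_3)$, and let $\omega>0$ be a constant. Given $J$, draw independently

$$\mathbf w\sim N(\boldsymbol\mu_J,\boldsymbol\Sigma_J),\qquad\omega z_1\sim N\big(x_J-\mathbf b^{\rm T}\boldsymbol\mu_J,\ \sigma^2-\mathbf b^{\rm T}\boldsymbol\Sigma_J\mathbf b\big).$$

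Let $y$ be an independent random sign and $\mathbf x=y(z_1,\mathbf w)$, so that $\mathbf z=(y,z_1,\mathbf w)$.

The variable $T=\omega z_1+\mathbf b^{\rm T}\mathbf w$ has the law in Step 3. We have $\mathbb E[L_h'(T)y]=0$, $\mathbb E[L_h'(T)T]=0$ and

$$\mathbb E[L_h'(T)\mathbf w]=\sum_J\pi_J(-\varphi_J\boldsymbol\mu_J+\chi_J\boldsymbol\Sigma_J\mathbf b)=\mathbf 0 .$$

Thus $\boldsymbol\theta^*=(0,\omega,\mathbf b)$ exactly.

Conditionally on $(y,J)$, the vector $\mathbf z$ is Gaussian with mean and covariance of bounded norm. Hence Assumption 1 and the condition of Lemma 1(b) hold. At $\mathbf b=\mathbf 0$, the Hessian is

$$\mathbf H_0=\operatorname{diag}\Big(\sum_J\pi_J\chi_J,\ \omega^{-2}\mathbb E[U^2f_T(U)],\ \mathbf H^\bullet\Big),$$

where $f_T>0$ is the density of $T$. For small $\omega$, its least eigenvalue exceeds $\rho$ by a fixed amount. For general $\mathbf b$, the conditional means, the conditional covariances and $\boldsymbol\theta^*$ change by $O(\|\mathbf b\|)$. Differentiating (A.3.1) below twice therefore gives $\|\mathbf H-\mathbf H_0\|=O(\|\mathbf b\|)$, and Assumption 2 holds.

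Regressing $z_j$ on $T$ given $J$ shows that, for $j\ge2$,

$$\mathbb E[L_h'(T)^2z_j^2]\le\iota\|\mathbf H^\circ\|+v_1+O(\|\mathbf b\|^2)<v .$$

All these distributions thus belong to $\mathcal P_m(\mathbf c)$ for a fixed $m$ and large $n$.

*Step 5: reduction to a Gaussian experiment.* The law of $z_1$ given $J$ depends on $\mathbf b$ only through $\mathbf b^{\rm T}\mathbf H^\circ\mathbf b$ and $\mathbf b^{\rm T}\mathbf V^\circ\mathbf b$. Neither depends on which slots are occupied, and both have prior variance $O(s\tau^2/n)=o(1/n)$. Replace them by their prior means in the law of $z_1$. The Kullback–Leibler divergence between the two $n$-sample laws has prior mean $o(1)$. By Pinsker's inequality, the joint law of $\mathbf b$ and the data changes by $o(1)$ in total variation.

Now reveal the labels $J_i$ and condition on them. Let $n_3$ be the number equal to 3. The average of the corresponding $\mathbf w_i$, multiplied by $\pi_3\varphi_3$, is sufficient for $\mathbf b$ and has law

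$$N(\mathbf H^\bullet\mathbf b,\mathbf V^\circ/n'),\qquad n'=n_3/(\pi_3\varphi_3^2).$$

We may assume $n'\le(1+3\iota)n$, which holds with probability tending to one. The experiment splits into independent parts, one for each block and each single coordinate.

*Step 6: the blocks.* Fix a block $\mathbf a$, and let $I$ be its occupied slot. By (A.2.2), for small $\iota$ and large $n$,

$$\Lambda^2:=n'\|(\mathbf V^\circ)^{-1/2}\mathbf H^\bullet\mathbf a\|^2\le2(1-\epsilon/8)\log N_0 .$$

Given $I=l$, the log-likelihood ratio against the law with this block removed is $N(\Lambda^2/2,\Lambda^2)$. For any data-dependent list $\mathcal L$ of at most $C$ slots, a change of measure gives

$$\mathrm P(I\in\mathcal L)\le\mathrm P\big\{N(\Lambda^2/2,\Lambda^2)>(1-\epsilon/16)\log N_0\big\}+CN_0^{-\epsilon/16}=o(1), \tag{A.2.4}$$

uniformly over blocks and lists.

Let $\mathbf A$ be the identity or the restriction of $\mathbf H^\circ$ to a slot. Let $\tilde{\boldsymbol\beta}_l$ be the estimate on slot $l$, and put $\alpha_l=\mathbf a^{\rm T}\mathbf A\tilde{\boldsymbol\beta}_l/\mathbf a^{\rm T}\mathbf A\mathbf a$. By projection, the squared $\mathbf A$-norm error on the slots of this block is at least

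$$\mathbf a^{\rm T}\mathbf A\mathbf a\Big\{(\alpha_I-1)^2+\sum_{l\ne I}\alpha_l^2\Big\}.$$

If the braces are below $1-\epsilon/8$, then $\|\boldsymbol\alpha\|\le2$ and $\alpha_I>\epsilon/16$. This places $I$ in a data-dependent list of at most $1024/\epsilon^2$ slots, an event of probability $o(1)$ by (A.2.4).

By Markov's inequality, the total error over blocks is at least $(1-\epsilon/8-o_p(1))\sum_{\mathbf a}\mathbf a^{\rm T}\mathbf A\mathbf a$. The sum equals $\|\mathbf c_W\|^2$ for the identity and $\ell\|\mathbf c_W\|_1$ for $\mathbf H^\circ$.

*Step 7: the single coordinates.* Each is observed in Gaussian noise of variance

$$\frac{v_1}{n'(\rho_1+\chi_3v_1)^2}\ge(1-\epsilon/2)\frac v{n\rho^2}.$$

The van Trees inequality [23] bounds the Bayes risk below by the reciprocal of the sum of the Fisher informations of the observation and the prior. The latter is $n\pi^2/M'^2$. For large $M'$, the Bayes risk is therefore at least $(1-3\epsilon/4)v/(n\rho^2)$.

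Clip each estimate to the support of its prior, which does not increase the error. Given the data, the squared errors are independent and at most $4M'^2/n$, and their means are at least the posterior variances. Those variances are themselves independent, obey the same bound, and have mean equal to the Bayes risk. Two applications of Chebyshev's inequality bound the total squared error below by

$$(s-|W|)(1-3\epsilon/4)\frac{v}{n\rho^2}-O_p(\sqrt s/n).$$

*Step 8: conclusion.* Note that $|W|/n\le M^2\|\mathbf c_W\|^2/(n\tau^2)$ with $n\tau^2\to\infty$, and that $\mathbf H\succeq(1-o(1))\mathbf H_0$. For $\mathbf u=\tilde{\boldsymbol\theta}-\boldsymbol\theta^*$, Steps 6 and 7 give

$$\|\mathbf u\|^2\ge\Big(1-\frac{3\epsilon}4-o_p(1)\Big)\Big\{\|\mathbf c_W\|^2+\frac{vs}{n\rho^2}\Big\},$$

$$\frac{\mathbf u^{\rm T}\mathbf H\mathbf u}\rho\ge\Big(1-\frac{3\epsilon}4-o_p(1)\Big)\Big\{\tau\|\mathbf c_W\|_1+\frac{vs}{n\rho^2}\Big\}.$$

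The last right side tends to zero, and $\mathcal E$ is nondecreasing on rays from $\boldsymbol\theta^*$. By Assumption 2, the same bound therefore holds for $2\mathcal E(\tilde{\boldsymbol\theta})/\rho$. Lemma 2(b) converts these bounds into the stated ones. Finally, a worst-case probability is at least its prior average. □

### C. Proofs of Lemma 1, Lemma 2 and Corollary 1

*Proof of Lemma 1:* In case (a), $L_h''$ is the density of $U$ and is bounded and Lipschitz. Taylor's theorem and Assumption 1 give all the required bounds.

In case (b), let $\boldsymbol\mu_J=\mathbb E[\mathbf z\mid J]$ and $\Gamma(x,q)=\mathbb EL_h(x+\sqrt q\,\xi)$, where $\xi$ is standard normal. Then

$$R(\boldsymbol\theta)=\mathbb E\,\Gamma(\boldsymbol\mu_J^{\rm T}\boldsymbol\theta,\ \boldsymbol\theta^{\rm T}\mathbf C_J\boldsymbol\theta). \tag{A.3.1}$$

Since $|L_h'|\le1$, we have $|\partial_x^k\Gamma|\le C_kq^{-(k-1)/2}$ for $k\ge1$, uniformly in $h$. Also $\partial_q\Gamma=\frac12\partial_x^2\Gamma$, and Jensen's inequality gives $\mathbb E|\boldsymbol\mu_J^{\rm T}\mathbf u|^3\le C\|\mathbf u\|^3$. On a ball of fixed radius about $\boldsymbol\theta^*$, we have $q\ge1/(2m)$ and $\|\mathbf C_J\boldsymbol\theta\|\le C$. The second and third directional derivatives of $R$ are therefore bounded there.

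Outside that ball, the cubic bound follows from $\mathcal E(\boldsymbol\theta^*+\mathbf u)\le C\|\mathbf u\|$ and $\|\mathbf H\|\le C$. Lastly, $T$ has a bounded density. □

*Proof of Lemma 2:* (a) A summand with $c_j\le t$ is at least $tc_j$. For the upper bound, take $\mu=1-q$ and use the tangent inequality $(2-q)-(1-q)x\le x^{q-1}$ at $x=c_j/t$. If all entries exceed $t$, every summand vanishes for large $\mu$.

(b) For the lower bound, sum over $W$ only and drop the positive parts. If $W$ contains every entry, $\mu=0$ gives both upper bounds. Otherwise, let $W'$ add the next entry $x$ to $W$. Then $\|\mathbf c_{W'}\|^2>t\|\mathbf c_{W'}\|_1$, which forces $x>t$. With $\mu=t/(x-t)$, the expression inside the positive part is nonnegative exactly for entries at most $x$, and it vanishes at $x$. Hence

$$\Psi_t(\mathbf c)\le(1+\mu)t\|\mathbf c_{W'}\|_1-\mu\|\mathbf c_{W'}\|^2\le t\|\mathbf c_{W'}\|_1\le\|\mathbf c_{W'}\|^2 .\qquad\square$$

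*Proof of Corollary 1:* For $t$ of order $\tau$, uniformly on $\mathcal P_m(\mathbf c)$,

$$\Psi_t(\boldsymbol\beta^*)\le\Psi_{(1+o(1))t}(\mathbf c).$$

Indeed, increasing $\mu$ by $\mu_0=t/(\beta_1^*-t)=o(1)$ removes the first summand. On the others, it costs no more than replacing $t$ by $(1+\mu_0)t$. Those entries differ from $\mathbf c$ by a relative error of at most some $\iota=o(1)$, which is absorbed by multiplying $t$ by $(1+\iota)/(1-\iota)^2$.

Apply Theorem 1 with $s+1$ in place of $s$, together with Theorem 2. Part (b) follows from Lemma 2(a). In part (a), the condition $\nu((0,1))>0$ allows $\mu$ to be restricted to a bounded interval for $x$ near one. Hence $\Psi_{x\tau}(\mathbf c)/(s\tau^2)$ converges to a function of $x$ that is continuous at one, where it equals $\Psi(\nu)>0$. Let $\epsilon\downarrow0$. □

### D. Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1:* Condition (A.1.1) holds for a small $\epsilon_0$. Use Lemma 4 with $r^2=s/n$, $\mathbf b=\mathbf 0$, $S=\{0\}\cup\operatorname{supp}(\boldsymbol\beta^*)$ and the elastic-net penalty. Condition (A.1.4) holds with

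$$\Lambda=\lambda\sqrt s+2\lambda_0\|\boldsymbol\beta^*\|+\|\mathbf g_S\|+\Big\{\sum_{j\notin S}\big(|g_j|-(1-4\gamma)\lambda\big)_+^2\Big\}^{1/2}.$$

By (A.1.3) and $\mathbb E\|\mathbf g_S\|^2\le Cs/n$, the last two terms are $O_p(\sqrt{s/n})=o_p(\lambda\sqrt s)$. Also $Y=2Z/\gamma=o_p(s/n)$ and $\Lambda=O_p(\eta^4)$, so Lemma 4 gives the result. □

*Proof of Theorem 3:* Let $r^2=\Psi_t(\boldsymbol\beta^*)+s/n$. The grid contains a deterministic pair within a factor $1+o(1)$ of (III.4), and the training size is $(1-o(1))n$. By Theorem 1, the corresponding fit $\boldsymbol\theta^*+\mathbf u_0$ satisfies (III.3).

Condition on the training data. For a candidate $\boldsymbol\theta^*+\mathbf u$, the variable $L_h(T+\mathbf z^{\rm T}\mathbf u)-L_h(T)$ has $\psi_1$ norm at most $m\|\mathbf u\|$. There are $O(\log^4n)$ candidates. By Bernstein's inequality and a union bound, with probability tending to one each validation average is within $e_n\|\mathbf u\|$ of its mean, where

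$$e_n=C\sqrt{\log\log n/n_2}=o(r).$$

The selected fit $\boldsymbol\theta^*+\hat{\mathbf u}$ thus satisfies

$$\mathcal E(\boldsymbol\theta^*+\hat{\mathbf u})\le\mathcal E(\boldsymbol\theta^*+\mathbf u_0)+e_n(\|\hat{\mathbf u}\|+\|\mathbf u_0\|).$$

Assumption 2 and convexity give $\mathcal E(\boldsymbol\theta^*+\mathbf u)\ge C^{-1}\min(\|\mathbf u\|^2,\|\mathbf u\|)$ for all $\mathbf u$. Hence $\|\hat{\mathbf u}\|=O_p(r)$, and the last term of the display is $o_p(r^2)$. This proves the bound on the excess risk. The bound on the squared error follows from $\rho\|\hat{\mathbf u}\|^2\le2\mathcal E(\boldsymbol\theta^*+\hat{\mathbf u})+2m\|\hat{\mathbf u}\|^3$. □
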